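# Certifying Doubly Robust Alignment: Optimal Confidence Intervals without Trusting Either Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the accuracy of doubly robust preference optimization (DRPO) can be verified from data. DRPO estimates a win rate efficiently when its reference-policy model and preference model are accurate, but its guarantees take that accuracy as given. We determine, up to constants, the minimax expected length of a confidence interval that stays valid however wrong both models are. The length depends on the sample size $n$, the number $M$ of possible responses, the two model errors, and a budget of $B$ new labels. Without new labels it is of order $\min\{1,(M/n)^{1/4}\}$, even when both models are exactly right. For accurate models and $M\le n$, root-$n$ length is attainable if and only if $B$ is at least of order $\sqrt{Mn}\log(en/M)$. The logarithm is necessary for every adaptive labeling strategy.

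## 1 Introduction

Fine-tuned language models are commonly judged by their win rate against the reference policy that generated the preference data. Xu et al. [1] estimate this win rate by combining a model of the reference policy with a model of human preferences. The bias of their estimator is bounded by the product of the two model errors. When both errors vanish and their product is $o(n^{-1/2})$, the estimator attains the semiparametric efficiency bound. Maximizing it with a KL penalty gives the DRPO algorithm.

We study whether these guarantees can be turned into a certificate computed from data. Three difficulties arise.

1. **Unknown reference error.** The responses may come from a model that can no longer be queried, and prompts rarely repeat.
2. **Unknown preference error.** With one label per pair, model error is confounded with disagreement among annotators.
3. **Costly labels.** Labeling the target policy's outputs directly requires order $n$ new labels for root-$n$ accuracy.

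The design in [1] has a feature that ordinary off-policy data lack: each prompt comes with *two independent draws* from the unknown reference policy. We find exactly how much this feature, together with new labels, allows one to certify. Our contributions are as follows (see also Table 1).

- We construct an interval with finite-sample coverage for every prompt distribution, reference policy and preference function (Theorem 2). The same construction certifies the performance gap of DRPO (Corollary 7).
- We prove a matching lower bound in all five parameters, against arbitrary adaptive labeling (Theorem 3). With the original data alone, neither double robustness nor the root-$n$ rate carries over to such intervals (Corollary 4).
- We identify the label budget that restores the root-$n$ rate (Corollary 5). For fixed $M$ it is $\sqrt n\log n$. With sufficiently accurate models, any larger order also restores the efficient width (Corollary 6).

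## 2 Related Works

Three lines of research are closely related to ours.

**Doubly robust methods.** Debiased evaluation from preference data is developed in [1, 2, 3]. Balakrishnan et al. [4] and Jin and Syrgkanis [5] show, for other functionals, that product rates are minimax when the truth is assumed to lie near black-box models. Without such an assumption, Robins and Ritov [6] rule out uniformly consistent inference for treatment effects. Liu, Mukherjee and Robins [7, 8] give tests that can falsify a small-bias hypothesis, but passing these tests certifies nothing. We obtain upper confidence bounds on the bias, using replication in place of smoothness or sparsity.

**Distribution-free inference.** Barber [9] shows that the accuracy of a probability model cannot be certified from single labels at distinct covariates. The closest work to ours is Johnson et al. [10], who bypass this obstacle by using two independent outcomes per input to bound a model's squared error. We take that idea from them. Applied to $B$ labels, it certifies the root mean squared error to within $B^{-1/4}$. Our sequential audit achieves nearly $B^{-1/2}$, and we prove that the resulting interval is optimal.

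Collision statistics and paired perturbations come from distribution testing [11, 12]. Our reduction from interval length to testing follows Low [13].

**Sequential search for biased coins.** Spreading effort over error scales is Levin's work investment strategy [14], and open-ended tests are classical [15]. Chandrasekaran and Karp [16] and Jamieson et al. [17] study how to find a biased coin in an infinite bag. For unknown parameters, the bounds in [17] are tight up to logarithms. Our audit instead certifies that biased coins are scarce at all relevant scales, and we determine its logarithmic cost.

**Table 1.** Intervals for the win rate when $M$ is fixed and both models happen to be exact.

| Method | Valid for arbitrary model errors | Length bound | New labels for length $n^{-1/2}$ |
|---|---|---|---|
| Wald interval based on [1] | no | $n^{-1/2}$ | $0$ |
| On-policy labeling | yes | $B^{-1/2}$ | $n$ |
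| Collisions only | yes | $n^{-1/4}$ | not attained |
| Collisions and double labeling as in [10] | yes | $n^{-1/2}+(nB)^{-1/4}$ | $n$ |
| **Collisions and sequential audit** | yes | $n^{-1/2}+n^{-1/4}\sqrt{(\log n)/B}$ | $\sqrt n\log n$ (optimal) |

## 3 Preliminaries: Data, Modeling and Baseline Intervals

**Data generating process.** Prompts lie in a countably infinite set, and there are $M\ge3$ responses. An *instance* consists of a prompt distribution, a reference policy $\mu=\pi_{\rm ref}$, and a preference function $g^*\in[0,1]$ satisfying $g^*(x,y,y')+g^*(x,y',y)=1$.

We observe $n\ge2$ independent tuples $(X,Y^{(1)},Y^{(2)},Z)$. Given $X$, the responses are independent draws from $\mu(\cdot|X)$, and $Z$ is Bernoulli with mean $g^*(X,Y^{(1)},Y^{(2)})$. The win rate of a target policy $\pi$ is
$$p^*(\pi)=\mathbb E\sum_{y,y'}\pi(y|X)\mu(y'|X)g^*(X,y,y').$$

A procedure may also make at most $B$ *queries*, chosen adaptively and possibly at random. A query names any triple $(x,y,y')$ and returns a fresh Bernoulli label with mean $g^*(x,y,y')$. The setting of [1] is $B=0$.

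**Models and their errors.** We are given a reference model $\nu=\widehat\pi_{\rm ref}$ and a preference function $\widehat g$. Write $\Delta=g^*-\widehat g$. Let $\lambda$ be the law of $(X,Y,Y')$ when $Y\sim\frac12(\mu+\nu)(\cdot|X)$ and $Y'\sim\mu(\cdot|X)$ are conditionally independent. With $0/0=0$, define
$$\mathrm{err}_\pi^2=\mathbb E\sum_y\frac{(\mu-\nu)^2}{\nu}(y|X),\qquad \mathrm{err}_g^2=\mathbb E_\lambda\Delta^2 .$$
When $\mu$ and $\nu$ agree within a constant factor, these are equivalent to the norms in [1]. Let $\mathcal P(\delta_\pi,\delta_g)$ be the set of instances with $\mathrm{err}_\pi\le\delta_\pi$ and $\mathrm{err}_g\le\delta_g$.

**Honest intervals.** Fix $\alpha\in(0,1/2)$ and a trusted bound $\bar\delta\in(0,\infty]$ on the reference error. An interval is *honest* if it contains $p^*(\pi)$ with probability at least $1-\alpha$ for every instance with $\mathrm{err}_\pi\le\bar\delta$. Our main case is $\bar\delta=\infty$, in which neither model is trusted at all.

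**Baseline intervals.** Put $w=\pi/\nu$. The estimator $\widehat p_{\rm DR}(\pi)$ of [1] is the sample mean of
$$\psi=\frac12\sum_{a=1}^2\mathbb E_{y\sim\pi(\cdot|X)}\widehat g(X,y,Y^{(a)})+\frac12\big[w(Y^{(1)}|X)-w(Y^{(2)}|X)\big]\big[Z-\widehat g(X,Y^{(1)},Y^{(2)})\big].$$
The *Wald interval* is $\widehat p_{\rm DR}(\pi)\pm z_{1-\alpha/2}\widehat\sigma/\sqrt n$, where $\widehat\sigma^2$ is the sample variance of $\psi$.

The *on-policy interval* takes $b$ logged tuples and queries $(X,y,Y^{(2)})$ once for each, with $y\sim\pi(\cdot|X)$. It is centered at the mean label and has half-width $\sqrt{\log(2/\eta)/(2b)}$. For $b=0$ it is $[0,1]$. By Hoeffding's inequality, its coverage is at least $1-\eta$.

## 4 Certified Preference Evaluation and Optimization

We bound the bias of $\widehat p_{\rm DR}(\pi)$ by a quantity that does not depend on $\pi$, and then certify that quantity. Let
$$\xi(x,y)=\frac{|\mu-\nu|}{\mu+\nu}(y|x)\in[0,1],\qquad A=\mathbb E_\lambda[\xi|\Delta|].$$

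**Lemma 1.** *If $\pi\le C\nu$, then $|\mathbb E\psi-p^*(\pi)|\le2CA$.*

Set $\eta=\alpha/4$, $n_1=\lceil n/2\rceil$ and $b=\lfloor\min(B,n)/2\rfloor$.

**Collision certificate.** Let $\bar V$ be the mean, over the first $n_1$ tuples, of
$$V=\frac{\mathbb I(Y^{(1)}=Y^{(2)})}{\nu(Y^{(1)}|X)}-1\in[-1,\infty].$$
Our upper confidence bound on $\mathbb E_\lambda\xi^2$ is
$$\widehat u^{\,2}=\min\Big\{1,\ \bar\delta^2,\ \max(\bar V,0)+4\sqrt{M/(\eta n_1)}\Big\}.$$

**Sequential audit.** The audit proceeds in rounds $k=1,2,\dots$ until it has spent $b$ labels.

1. Take the next unused logged triple. With probability $1/2$, replace its first response by a draw from $\nu$. Call the result $W_k$, so that $W_k\sim\lambda$.
2. Draw $U_k$ uniformly from $(0,1)$ and set the tolerance
$$h_k=\max\{k^{-1/2},\ U_k^{1/2},\ \widehat u\,k^{1/2}U_k\}.$$
3. Query $W_k$ repeatedly, obtaining $Z_1,Z_2,\dots$. End the round at the first $t\ge1$ with
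$$\Big|\sum_{i\le t}\big(Z_i-\widehat g(W_k)\big)\Big|\le\frac{th_k}2-\frac1{h_k}.$$

A round whose error exceeds its tolerance is unlikely ever to end, so completing many rounds is evidence that $A$ is small. If $N$ rounds are completed, we report
$$\widehat A=\frac{\kappa\,\widehat u}{\sqrt{N+1}},\qquad\kappa=3+12\log(1/\eta).$$

**Certified interval.** Let $\widehat I$ be the intersection of the on-policy interval with
$$\widehat p_{\rm DR}(\pi)\pm\Big\{(1+C)\sqrt{\log(2/\eta)/(2n)}+2C\widehat A\Big\}.$$
In total it uses at most $2b\le B$ labels.

**Preference optimization.** Given a finite policy class $\Pi$, DRPO returns the maximizer $\widehat\pi$ of $\widehat p_{\rm DR}(\pi)$ minus $\beta$ times the average of $\mathrm{KL}(\pi\|\nu)$ over the logged prompts. We certify $\mathrm{Gap}(\widehat\pi)=\max_{\pi\in\Pi}p^*(\pi)-p^*(\widehat\pi)$ by
$$\widehat G=\beta\log C+2(1+C)\sqrt{\log(2|\Pi|/\eta)/(2n)}+4C\widehat A .$$
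One audit serves all policies in $\Pi$.

## 5 Theoretical Analysis

Theorems 2 and 3 give matching upper and lower bounds on the length of honest intervals. Corollaries 4–6 specialize them to different label budgets, and Corollary 7 treats optimization. We use two conditions, both under the analyst's control.

**Assumption 1 (Coverage by the model).** $\pi\le C\nu$ for a known constant $C\ge4$.

**Assumption 2 (External models).** $\pi$, $\nu$ and $\widehat g$ are fixed independently of the data.

Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and $C$. For $0\le\delta_\pi\le\bar\delta$ and $0\le\delta_g\le1$, define
$$u=\min\{1,\ \bar\delta,\ \delta_\pi+(M/n)^{1/4}\},\qquad \ell=1+\log\min\{B+1,\ u^{-2}\},$$
$$\mathcal R=\frac1{\sqrt n}+u\sqrt{\frac{\ell}{B+1}}+\min\Big\{u\,\delta_g,\ \frac1{\sqrt{B+1}}\Big\}.\tag{1}$$

**Length of honest intervals.**

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, $\widehat I$ is honest. Moreover, $\mathbb E|\widehat I|\lesssim\mathcal R$ on $\mathcal P(\delta_\pi,\delta_g)$, simultaneously for all $\delta_\pi$ and $\delta_g$.*

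**Theorem 3 (Lower bound).** *For all $n,M,B,\bar\delta,\delta_\pi,\delta_g$, there are $\pi,\nu,\widehat g$ with $\pi\le4\nu$ such that every honest interval $I$ using at most $B$ queries satisfies*
$$\sup_{\mathcal P(\delta_\pi,\delta_g)}\mathbb E|I|\gtrsim\mathcal R.$$
*This remains true if all instances are required to satisfy $|\mu-\nu|\le\nu/9$.*

Thus the minimax length $\mathcal L^*=\sup_{\pi,\nu,\widehat g}\inf_{I\text{ honest}}\sup_{\mathcal P(\delta_\pi,\delta_g)}\mathbb E|I|$ satisfies
$$\mathcal L^*\asymp\mathcal R .$$
By the last sentence of Theorem 3, the lower bound also holds under the coverage condition and error norms of [1].

The quantity $u$ is the smallest reference error that can be certified. The first term of (1) is sampling error. The second is the cost of ruling out hidden preference errors, and it is present even when there are none. The third is the product bias of [1], with $\delta_\pi$ replaced by $u$ and capped by the accuracy of on-policy labeling.

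**Corollary 4 (No new labels).** *If $B=0$ and $\bar\delta=\infty$, then $\mathcal L^*\asymp\min\{1,\delta_\pi+(M/n)^{1/4}\}$ for every $\delta_g$.*

The two models play symmetric roles in the error bound of [1], but not here. An exact reference model gives shrinking intervals when $M=o(n)$. An exact preference model with a fixed reference error does not, although $\widehat p_{\rm DR}$ is then root-$n$ consistent.

**Corollary 5 (Label threshold).** *Let $\bar\delta=\infty$, $M\le n$, $\delta_\pi\le(M/n)^{1/4}$ and $\delta_g\le(Mn)^{-1/4}$. Along any sequence of such problems,*
$$\mathcal L^*=O(n^{-1/2})\quad\Longleftrightarrow\quad B+1=\Omega\big(\sqrt{Mn}\,\log(en/M)\big).$$

For fixed $M$, these are the familiar $n^{-1/4}$ conditions on the model errors. They now affect only the length of the interval, since coverage holds without them.

**Corollary 6 (Honest efficiency).** *Let $B\le n$ and $r_n=\sqrt n\,u\big(\delta_g+\sqrt{\ell/(B+1)}\big)$. Compute $\widehat A$ with $\eta=\eta_n\to0$. Under Assumptions 1 and 2, the interval*
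$$\widehat p_{\rm DR}(\pi)\pm\big\{z_{1-\alpha/2}(\widehat\sigma+n^{-1/8})/\sqrt n+2C\widehat A\big\}$$
*has coverage at least $1-\alpha-o(1)$, uniformly over instances with $\mathrm{err}_\pi\le\bar\delta$. If $r_n\eta_n^{-1/4}\log(e/\eta_n)\to0$, then its endpoints are within $o_P(n^{-1/2})$ of the Wald endpoints, uniformly on $\mathcal P(\delta_\pi,\delta_g)$.*

For example, take fixed $M$, exact models and $B=n^{0.51}$. The width given by the efficiency bound of [1] is then attained by an interval whose asymptotic coverage relies on neither model.

**Certifying the performance gap.**

**Corollary 7 (Certified optimization).** *Let $B\le n$, and let Assumptions 1 and 2 hold for every $\pi\in\Pi$. Then $\mathbb P(\mathrm{Gap}(\widehat\pi)\le\widehat G)\ge1-\alpha$ whenever $\mathrm{err}_\pi\le\bar\delta$. On $\mathcal P(\delta_\pi,\delta_g)$,*
$$\mathbb E\widehat G\lesssim\beta+\sqrt{\log(2|\Pi|)/n}+u\,\delta_g+u\sqrt{\ell/(B+1)}.$$
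*Conversely, there are models and a two-policy class for which any procedure that selects a policy and reports an honest upper bound $G\ge0$ on its gap has $\sup_{\mathcal P(\delta_\pi,\delta_g)}\mathbb EG\gtrsim\mathcal R$.*

We close with two remarks on free-form text, where $M\ge n$. First, if nothing is trusted, then $\mathcal L^*\asymp n^{-1/2}+(B+1)^{-1/2}$. Even exact models then give no worst-case improvement over on-policy labeling. Second, trusting only the reference model changes this. If $\bar\delta=n^{-1/4}$ and $\delta_g\le n^{-1/4}$, then (1) gives the label threshold $\sqrt n\log n$ for every $M$.

## 6 Discussion

Equation (1) describes how far the guarantees of DRPO can be made verifiable. Paired responses certify the reference model down to error $(M/n)^{1/4}$, and repeated labels certify the preference model. These two certificates multiply, which is why a vanishing fraction of new labels can suffice for root-$n$ inference. Theorem 3 shows that no other use of the data or the labels improves the worst-case length by more than a constant factor.

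## References

[1] E. Xu, K. Ye, H. Zhou, L. Zhu, F. Quinzan, C. Shi. Doubly robust alignment for large language models. NeurIPS, 2025. arXiv:2506.01183.

[2] D. Frauen, A. Deviyani, M. van der Schaar, S. Feuerriegel. Nonparametric LLM evaluation from preference data. arXiv:2601.21816.

[3] J. Schweisthal, Y. Wang, A. Deviyani, S. Feuerriegel, D. Frauen. Efficient Best-of-N policy evaluation for inference-time alignment. arXiv:2610.09250.

[4] S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv preprint, 2023.

[5] J. Jin, V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. COLT, 2025.

[6] J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

[7] L. Liu, R. Mukherjee, J. Robins. On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science*, 2020.

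[8] L. Liu, R. Mukherjee, J. Robins. On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

[9] R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 2020.

[10] D. Johnson, D. Tarlow, D. Duvenaud, C. Maddison. Experts don't cheat: learning what you don't know by predicting pairs. ICML, 2024.

[11] O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC, 2000.

[12] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

[13] M. Low. On nonparametric confidence intervals. *Annals of Statistics*, 1997.

[14] O. Goldreich. *Introduction to Property Testing*, Chapter 8. Cambridge University Press, 2017.

[15] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 1970.

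[16] K. Chandrasekaran, R. Karp. Finding a most biased coin with fewest flips. COLT, 2014.

[17] K. Jamieson, D. Haas, B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

# Appendix

## A Technical Proof

We suppress the prompt in sums over responses. The letter $K$ denotes an absolute constant that may change between lines.

### A.1 Proof of Lemma 1

The function $\Delta$ is antisymmetric in the responses, which are exchangeable. Hence the second term of $\psi$ has mean $\mathbb E\sum_{y,y'}w(y)\mu(y)\mu(y')\Delta(y,y')$. Since $\pi=w\nu$, the first term has mean $p^*(\pi)-\mathbb E\sum_{y,y'}w(y)\nu(y)\mu(y')\Delta(y,y')$. Therefore
$$|\mathbb E\psi-p^*(\pi)|\le C\,\mathbb E\sum_{y,y'}|\mu-\nu|(y)\,\mu(y')\,|\Delta(y,y')|=2CA.\qquad\square$$

### A.2 Auxiliary lemmas for proving Theorem 2

**Lemma 8.** *If $\mathrm{err}_\pi\le\bar\delta$, then $\mathbb P(\mathbb E_\lambda\xi^2\le\widehat u^{\,2})\ge1-\eta$. On $\mathcal P(\delta_\pi,\delta_g)$, we have $\mathbb E\widehat u^{\,2}\le K\eta^{-1/2}u^2$.*

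*Proof.* First,
$$\mathbb E_\lambda\xi^2=\frac12\mathbb E\sum_y\frac{(\mu-\nu)^2}{\mu+\nu}\le\min\{1,\mathrm{err}_\pi^2\}.$$
For the analysis only, let $f=\min\{1/\nu,4/\mu\}$ and $V'=\mathbb I(Y^{(1)}=Y^{(2)})f(Y^{(1)})-1$. Then $V'\le V$ and $\mathrm{Var}(V')\le\mathbb E\sum_yf^2\mu^2\le16M$. Also,
$$\mathbb EV'=\mathbb E\sum_y(f\mu^2-2\mu+\nu).$$
The summand is $(\mu-\nu)^2/\nu$ when $\mu\le4\nu$, and $2\mu+\nu$ otherwise. Both are at least $(\mu-\nu)^2/(\mu+\nu)$, so $\mathbb EV'\ge\mathbb E_\lambda\xi^2$. Chebyshev's inequality for the sample mean $\bar V'$ proves the first claim.

If $\mathrm{err}_\pi$ is finite, then $\mathbb EV=\mathrm{err}_\pi^2$. Taking expectations in
$$\max(\bar V,0)\le(\bar V-\bar V')+\mathbb EV'+|\bar V'-\mathbb EV'|$$
gives $\mathbb E\max(\bar V,0)\le\mathrm{err}_\pi^2+4\sqrt{M/n_1}$. Together with $\widehat u\le\min\{1,\bar\delta\}$, this proves the second claim. $\square$

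Write $\ell_b(s)=1+\log\min\{b+1,s^{-2}\}$.

**Lemma 9.** *Conditionally on $\widehat u$, the following hold.*

*(a) If $\mathbb E_\lambda\xi^2\le\widehat u^{\,2}$, then $\mathbb P(\widehat A<A)\le\eta$.*

*(b) $\mathbb E\widehat A\le2\kappa\widehat u\big(4\,\mathrm{err}_g+13\sqrt{\ell_b(\widehat u)/(b+1)}\big)$.*

*Proof.* Extend the audit to an infinite sequence of independent rounds, with durations $T_k\in\{1,2,\dots,\infty\}$. Then $N=\max\{k\ge0:T_1+\dots+T_k\le b\}$.

**Step 1: a single round.** Fix its triple $W$ and tolerance $h$, and put $E_t=\sum_{i\le t}(Z_i-g^*(W))$.

If $\Delta(W)\ge h$, ending at time $t$ requires $E_t\le-th/2-1/h$. By Hoeffding's lemma, $\exp(-4hE_t-2h^2t)$ is a nonnegative supermartingale starting at one, and it would have to reach $e^4$. By the maximal inequality, this has probability at most $e^{-4}$. The case $\Delta(W)\le-h$ is symmetric, so
$$|\Delta(W)|\ge h\quad\Longrightarrow\quad\mathbb P(T=\infty)\ge1/2.\tag{2}$$

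If $|\Delta(W)|\le h/4$ and $t\ge8/h^2$, then $T>t$ implies $|E_t|>th/8$. By Hoeffding's inequality, this has probability at most $2e^{-th^2/32}$. Summing over $t$ gives
$$|\Delta(W)|\le h/4\quad\Longrightarrow\quad\mathbb ET\le1+72/h^2.\tag{3}$$

**Step 2: validity.** Let
$$q_k=\mathbb P(h_k\le|\Delta(W_k)|)=\mathbb E_\lambda\Big[\min\Big\{\Delta^2,\frac{|\Delta|}{\widehat u\sqrt k}\Big\}\,\mathbb I(|\Delta|\ge k^{-1/2})\Big].$$
Split $A=\mathbb E_\lambda[\xi|\Delta|]$ at the levels $|\Delta|=k^{-1/2}$ and $|\Delta|=1/(\widehat u\sqrt k)$. Use $\mathbb E_\lambda\xi\le\widehat u$ on the lowest range, Cauchy–Schwarz on the middle range, and $\xi\le1$ on the highest. This gives
$$A\le\frac{\widehat u}{\sqrt k}+\widehat u\sqrt{q_k}+\widehat u\sqrt k\,q_k\le\frac{3\widehat u}{2\sqrt k}(1+kq_k).$$

We may assume $A>0$. Put $k_*=(\kappa\widehat u/A)^2$, which is at least $9$ because $A\le\widehat u$. For each integer $k\in[k_*/4,k_*]$, the last display gives
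$$q_k\ge\frac{\kappa/3-1}{k_*}=\frac{4\log(1/\eta)}{k_*}.$$
There are at least $k_*/2$ such integers. If $\widehat A<A$, then $N\ge\lfloor k_*\rfloor$, so all these rounds end. By (2) and independence, this has probability at most $\exp(-\frac12\sum_kq_k)\le\eta$.

**Step 3: size.** For $k\le b$,
$$\mathbb Eh_k^{-2}=\int_0^1\min\Big\{k,\frac1s,\frac1{\widehat u^{\,2}ks^2}\Big\}ds\le2+\log\min\{k,\widehat u^{-2}\}\le2\ell_b(\widehat u).$$
Call round $k$ *bad* if $|\Delta(W_k)|>h_k/4$. Since $h_k^2\ge U_k$, a round is bad with probability at most $16\,\mathrm{err}_g^2$.

If $N+1\le k$, then either one of the first $k$ rounds is bad, or those that are not bad need at least $b+1$ labels in total. By (3) and Markov's inequality,
$$\mathbb P(N+1\le k)\le ka,\qquad a=16\,\mathrm{err}_g^2+\frac{145\,\ell_b(\widehat u)}{b+1}.$$
For $k>b$ this bound is trivial. Hence
$$\mathbb E(N+1)^{-1/2}\le\int_0^\infty\min\{1,a/s^2\}\,ds=2\sqrt a,$$
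which proves (b). $\square$

### A.3 Proof of Theorem 2

The variable $\psi$ lies in an interval of length $1+C$. Four events can cause a failure of coverage: the two Hoeffding bounds may fail, and so may the bounds in Lemmas 8 and 9(a). Each has probability at most $\eta$. By Lemma 1, coverage is at least $1-4\eta=1-\alpha$.

The function $F(s)=s\,\ell_b(\sqrt s)$ is the minimum of two concave nondecreasing functions on $(0,1]$, and $F(s)/s$ is nonincreasing. Jensen's inequality and Lemma 8 therefore give $\mathbb EF(\widehat u^{\,2})\le K\eta^{-1/2}F(u^2)$. By Lemma 9(b),
$$\mathbb E\widehat A\le K\eta^{-1/4}\log(e/\eta)\;u\Big(\delta_g+\sqrt{\ell_b(u)/(b+1)}\Big).\tag{4}$$
An intersection is no longer than either of its parts, so
$$\mathbb E|\widehat I|\lesssim\min\Big\{n^{-1/2}+u\delta_g+u\sqrt{\ell_b(u)/(b+1)},\ (b+1)^{-1/2}\Big\}.$$
If $B\le n$, then $b+1\ge(B+1)/2$ and $\ell_b(u)\le\ell$, so the right side is $\lesssim\mathcal R$. If $B>n$, its second entry is at most $\sqrt{2/n}$. $\square$

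### A.4 Auxiliary lemmas for proving Theorem 3

**The instances.** Let $m=\lfloor(M-1)/2\rfloor\ge M/4$. We use an anchor response $o$ and responses $(j,+),(j,-)$ for $j\le m$. Any remaining response has probability zero under all policies. At every prompt, set
$$\nu(o)=\tfrac12,\qquad\nu(j,\pm)=\tfrac1{4m},\qquad\pi(j,+)=\tfrac1m,\qquad\widehat g\equiv\tfrac12 .$$

Prompts are uniform on $H$ points, and we will let $H\to\infty$. Each *cell* $(x,j)$ has a state $(\zeta,\theta)$ with $|\zeta|\le1/9$ and $|\theta|\le1/2$. The states determine
$$\mu(o|x)=\tfrac12,\qquad\mu(j,\pm|x)=\frac{1\pm\zeta}{4m},\qquad g^*(x,(j,+),o)=\frac{1+\theta}2 .$$
All comparisons other than these and their reverses have probability $1/2$. At prompts outside the support, $\mu=\nu$ and $g^*=1/2$. Writing a bar for the average over cells, we have
$$p^*(\pi)=\tfrac12+\tfrac14\overline\theta,\qquad\mathrm{err}_\pi^2=\tfrac12\overline{\zeta^2},\qquad\mathrm{err}_g^2\le\tfrac12\overline{\theta^2}.\tag{5}$$

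A label comparing $(j,+)$ with $o$ at prompt $x$ is called a *toss* of the cell $(x,j)$. We code it as a $\pm1$ variable with mean $\theta$. Every other label is a fair coin.

A prior $\Lambda_i$ draws the cell states independently from a common law. Let $Q_i$ be the resulting law of the data, the procedure's random seed and the query answers, conditional on the $n$ logged prompts being distinct.

**Lemma 10.** *Suppose that $\Lambda_0$ has $\mathbb E\theta=0$, $\mathbb E\zeta^2\le\delta_\pi^2$ and $\mathbb E\theta^2\le\delta_g^2$. Suppose that $\Lambda_1,\dots,\Lambda_J$ have $\mathbb E\zeta^2\le\bar\delta^2$ and $\mathbb E\theta\ge s>0$. If an honest procedure satisfies*
$$\min_{1\le i\le J}\mathrm{KL}(Q_0\|Q_i)\le(1-2\alpha)^2/8\quad\text{for all }H\ge n,$$
*then $\sup_{\mathcal P(\delta_\pi,\delta_g)}\mathbb E|I|\ge(1-2\alpha)s/16$.*

*Proof.* By (5) and the law of large numbers, the following events have probability tending to one as $H\to\infty$:

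- the logged prompts are distinct;
- the instance drawn from $\Lambda_0$ lies in $\mathcal P(\delta_\pi,\delta_g)$;
- under each prior, $\mathrm{err}_\pi\le\bar\delta$ and $p^*(\pi)$ is within $s/16$ of its prior mean.

By honesty, under each $Q_i$ the interval meets the $s/16$-neighborhood of that prior mean with probability at least $1-\alpha-o(1)$. For the minimizing $i$, Pinsker's inequality gives $\mathrm{TV}(Q_0,Q_i)\le(1-2\alpha)/4$. Thus, under $Q_0$, the interval meets both neighborhoods with probability at least $\frac34(1-2\alpha)-o(1)$. They are at least $s/8$ apart, and the claim follows. $\square$

**The priors.** Let $c\le1/30$ be a small positive constant depending on $\alpha$, and put $v=c^2u^2$.

Under every null prior below, $\zeta$ is independent of $\theta$. If $\delta_\pi\ge(M/n)^{1/4}$, we take $\zeta=\pm\sqrt v$ with equal probability. Otherwise we take $\zeta=0$. In the first case $u\le2\delta_\pi$, so $\mathbb E\zeta^2\le\delta_\pi^2$ in both cases.

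For $\rho\in[100v,1]$ and $h\in(0,1/2]$, put $\varepsilon=\sqrt{v/(\rho+v)}\le1/10$. The alternative prior $\Lambda(\rho,h)$ is
$$(\zeta,\theta)=\begin{cases}(0,0)&\text{with probability }1-\rho,\\[2pt] \big(\frac1{1\pm\varepsilon}-1,\ \pm h\big)&\text{with probability }\rho(1\pm\varepsilon)/2.\end{cases}$$
Under this prior, favorable cells are more common but are sampled less often. The two effects cancel in the logged labels.

**Lemma 11.** *The prior $\Lambda(\rho,h)$ has the following properties.*

*(a) $|\zeta|\le1/9$, $\mathbb E\zeta=0$, $\mathbb E\zeta^2=v\le\bar\delta^2$ and $\mathbb E\theta\ge h\sqrt{\rho v/2}$.*

*(b) The logged prompts and responses contribute at most $16c^4$ to $\mathrm{KL}(Q_0\|Q_i)$.*

*(c) Given distinct prompts and their responses, the cell states are independent. In each cell, $\theta\ne0$ has conditional probability $\rho'\le2\rho$. Given $\theta\ne0$, its sign has mean $\tanh\phi$ for some $|\phi|\le4\varepsilon$. If a logged label is a toss of the cell, then $\phi=0$.*

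*Proof.* (a) Direct calculation gives $|\zeta|\le\varepsilon/(1-\varepsilon)$, $\mathbb E\zeta=0$, $\mathbb E\zeta^2=\rho\varepsilon^2/(1-\varepsilon^2)=v$ and $\mathbb E\theta=\rho\varepsilon h$. Also $\varepsilon^2\ge v/(2\rho)$.

(b) Under any prior with $\mathbb E\zeta=0$, a response pair has the probabilities of $\nu\otimes\nu$, except when both responses have the same index $j$. Such pairs have total mass $1/(4m)$. Their probabilities are multiplied by $1+\mathbb E\zeta^2$ for equal signs and by $1-\mathbb E\zeta^2$ for opposite signs.

If the null has $\zeta=\pm\sqrt v$, the two laws coincide. Otherwise $u\le2(M/n)^{1/4}$, and the divergence is
$$-\frac n{8m}\log(1-v^2)\le\frac{nv^2}M\le16c^4 .$$

(c) The response likelihood factors over cells. The factor $\omega(\zeta)$ for one cell is a product of at most two terms of the form $1\pm\zeta$. It lies between $(8/9)^2$ and $(10/9)^2$, so $\rho'\le2\rho$.

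Let $\zeta_\pm$ be the values of $\zeta$ paired with $\theta=\pm h$. The conditional log-odds of the sign is
$$2\phi=\log\frac{(1+\varepsilon)\,\omega(\zeta_+)}{(1-\varepsilon)\,\omega(\zeta_-)} .$$
We have $|\log(1\pm\zeta)|\le\varepsilon/(1-2\varepsilon)\le5\varepsilon/4$ and $\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$. Hence $|\phi|\le4\varepsilon$. For a cell with a logged toss, $\omega(\zeta_\pm)=1+\zeta_\pm=1/(1\pm\varepsilon)$, so $\phi=0$. $\square$

The next lemma bounds the information that an adaptive procedure can extract from one cell.

**Lemma 12.** *Let $S_k$ be a simple symmetric random walk with respect to some filtration, with $S_0=0$. Let $k_0\in\{0,1\}$, and let $T\ge k_0$ be a bounded stopping time. Take $0<h\le1/10$, $0\le\rho'\le1/2$ and $|\gamma|\le2/5$, with $\gamma=0$ if $k_0=1$. Put $a=\operatorname{artanh}h$ and*
$$L_k=\frac{\cosh(aS_k)+\gamma\sinh(aS_k)}{\cosh^ka},\qquad D_k=k+\max_{l\le k}S_l^2,\qquad D=D_T\,\mathbb I(T>k_0).$$
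*Then*
$$\mathbb E[-\log(1-\rho'+\rho'L_T)]\le K\rho'\,\mathbb E\big[\min\{1,h^4D^2\}+\gamma^2h^2D\big],\qquad\mathbb ED\le12\,\mathbb E(T-k_0).$$

*Proof.* Note that $a\le2h\le1/5$. Let $\tau$ be the first $k$ with $a^2D_k\ge1$. Then $\tau\ge2$. Since $D_k\le2D_{k-1}+3$, we also have $a^2D_\tau\le3$.

We use $0\le\log\cosh x\le x^2/2$ for all $x$, and $|\log(1+x)|\le2|x|$ for $|x|\le1/2$. For $k\le\tau$ these give
$$|\log L_k|\le a^2D_k/2+2|\gamma|a\sqrt{D_k}\le3.\tag{6}$$

On $\{T\le\tau\}$, concavity gives $-\log(1-\rho'+\rho'L_T)\le-\rho'\log L_T$. On $\{T>\tau\}$, the left side is at most $-\log(1-\rho')\le2\rho'$. Combining these bounds with (6),
$$-\log(1-\rho'+\rho'L_T)\le-\rho'\log L_{T\wedge\tau}+5\rho'\,\mathbb I(T>\tau).$$
The process $L_k$ is a martingale with mean one, and $e^x-1-x\le2x^2$ for $|x|\le3$. Optional stopping therefore gives
$$\mathbb E[-\log L_{T\wedge\tau}]\le2\,\mathbb E(\log L_{T\wedge\tau})^2.$$

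If $T=k_0$, then $T<\tau$ and $L_T=1$, so neither $(\log L_{T\wedge\tau})^2$ nor $\mathbb I(T>\tau)$ contributes. If $T>k_0$, then $a^2D_{T\wedge\tau}\le\min\{3,a^2D\}$ and $\mathbb I(T>\tau)\le\min\{1,a^4D^2\}$. The first claim now follows from (6).

For the second claim, observe that
$$D\le4(T-k_0)+2\max_{k_0\le l\le T}(S_l-S_{k_0})^2 .$$
By Doob's $L^2$ inequality and optional stopping, the maximum has mean at most $4\,\mathbb E(T-k_0)$. $\square$

### A.5 Proof of Theorem 3

It suffices to prove a lower bound for each term of (1), and then use the construction for the largest term.

**Step 1: the product term.** Assume $\delta_g>0$, and put
$$h=\tfrac12\min\{\delta_g,\ u^{-1}(B+1)^{-1/2}\},\qquad a=\operatorname{artanh}h .$$
Let the null have $\theta=\pm h$ with equal probability, and let $\Lambda_1=\Lambda(1,h)$. Here $\varepsilon^2\le v$.

Condition on the prompts, responses and random seed. Suppose that the previous tosses of a cell sum to $S$. Its next toss has conditional mean $h\tanh(aS)$ under the null and $h\tanh(aS+\phi)$ under the alternative. For logged tosses $\phi=0$, so they contribute no divergence.

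For $\pm1$ variables with means $m_0$ and $m_1$, the KL divergence is at most $(m_0-m_1)^2/(1-m_1^2)$. Each query therefore contributes at most $16\varepsilon^2h^2/(1-h^2)\le22vh^2$. By the chain rule and Lemma 11(b),
$$\mathrm{KL}(Q_0\|Q_1)\le16c^4+22Bvh^2\le16c^4+6c^2 .$$
For small $c$, Lemma 10 applies with
$$s=h\sqrt{v/2}\gtrsim\min\{u\delta_g,(B+1)^{-1/2}\}.$$

**Step 2: the audit term.** Let the null have $\theta=0$. Put
$$\Gamma=\min\{B+1,u^{-2}\},\qquad J=1+\lfloor\log_8\Gamma\rfloor\ge\ell/4,\qquad d^2=\frac{c^2J}{B+1}.$$
For $i=1,\dots,J$, take $\rho_i=4^{-i}$, $h_i=2^id$ and $\Lambda_i=\Lambda(\rho_i,h_i)$, with corresponding parameter $\varepsilon_i$.

Since $J4^J\le8^J\le8\Gamma$, both $h_i^2$ and $v/\rho_i$ are at most $8c^2\le1/100$. These priors are therefore well defined, and $\sum_i\varepsilon_i^2\le\sum_i4^iv\le1$. Because $\rho_ih_i^2=d^2$, each of them has
$$\mathbb E\theta\ge s:=d\sqrt{v/2}\gtrsim u\sqrt{\ell/(B+1)} .$$
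We show that no procedure can distinguish the null from all $J$ alternatives.

Condition on the prompts, responses and seed. Under $Q_0$ all labels are fair coins. For a given cell, let $k_0\in\{0,1\}$ count its logged tosses and let $T$ count all its tosses. Draw all other labels in advance and include them in the initial sigma-field. Then $T$ is a bounded stopping time for this cell's tosses, however the procedure interleaves its queries.

By Lemma 11(c), the likelihood ratio of the labels under $Q_i$ to that under $Q_0$ is
$$\prod_{\text{cells}}(1-\rho'+\rho'L_T).$$
Here $L_T$ is as in Lemma 12, with $h=h_i$ and $\gamma=\tanh\phi$. This uses the identity $1+hz=e^{az}/\cosh a$ for $z=\pm1$. We have $\rho'\le2\rho_i\le1/2$ and $|\gamma|\le4\varepsilon_i\le2/5$, and $\gamma=0$ when $k_0=1$.

By Lemma 12, the contribution of one cell to the conditional divergence from $Q_i$ is at most
$$Kd^2\,\mathbb E_0\big[\min\{h_i^{-2},h_i^2D^2\}+\varepsilon_i^2D\big].$$
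The null law of $D$ does not depend on $i$. Since the $h_i^2$ form a geometric sequence with ratio four,
$$\sum_i\min\{h_i^{-2},h_i^2D^2\}\le\tfrac83D .$$
Summed over $i$, the cell thus contributes at most $Kd^2\,\mathbb E_0D$, which is at most $12Kd^2\,\mathbb E_0(T-k_0)$.

The counts $T-k_0$ sum over cells to at most $B$. Averaging over the conditioning and using Lemma 11(b), we obtain
$$\min_i\mathrm{KL}(Q_0\|Q_i)\le\frac1J\sum_i\mathrm{KL}(Q_0\|Q_i)\le16c^4+\frac{Kd^2B}J\le16c^4+Kc^2 .$$
For small $c$, Lemma 10 applies.

**Step 3: the sampling term.** Use two prompts and $\zeta=0$. Set $\theta=1/2$ in all cells of the first prompt and $\theta=-1/2$ in all cells of the second. Take $\widehat g=g^*$, so that both model errors vanish.

Give the first prompt probability $1/2$ in one instance and $(1+c/\sqrt n)/2$ in another. The two win rates differ by $c/(8\sqrt n)$. Query answers have the same conditional laws in both instances, so the divergence is $-\frac n2\log(1-c^2/n)\le c^2$. By Pinsker's inequality, an honest interval contains both win rates with probability at least $1-2\alpha-c$ under the first instance. For small $c$, this gives $\mathbb E|I|\gtrsim n^{-1/2}$.

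All instances in the three steps satisfy $|\mu-\nu|\le\nu/9$. $\square$

### A.6 Proofs of Corollaries 4–7

**Corollary 4.** For $B=0$ and $\bar\delta=\infty$, we have $\ell=1$ and $u\ge n^{-1/2}$. Hence $\mathcal R\asymp u$. $\square$

**Corollary 5.** Here $u\asymp(M/n)^{1/4}$ and $u\delta_g\lesssim n^{-1/2}$. So $\mathcal R=O(n^{-1/2})$ if and only if $B+1=\Omega(\sqrt{Mn}\,\ell)$. Sufficiency follows from $\ell\le\log(en/M)$. Conversely, $B+1=\Omega(\sqrt{Mn})$ implies $B+1=\Omega(u^{-2})$, and hence $\ell=\Omega(\log(en/M))$. $\square$

**Corollary 6.** Let $\sigma^2=\mathrm{Var}(\psi)$. Since $\psi$ is bounded,
$$\mathbb E(\widehat\sigma-\sigma)^2\le\mathbb E|\widehat\sigma^2-\sigma^2|\lesssim n^{-1/2}.$$
Thus $\widehat\sigma+n^{-1/8}\ge\sigma$ except with probability $O(n^{-1/4})$.

If $\sigma\ge n^{-1/4}$, the Berry–Esseen error for $\widehat p_{\rm DR}$ is $O(1/(\sigma\sqrt n))=O(n^{-1/4})$. If $\sigma<n^{-1/4}$, Chebyshev's inequality gives
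$$\mathbb P\big(\sqrt n\,|\widehat p_{\rm DR}-\mathbb E\psi|>z_{1-\alpha/2}n^{-1/8}\big)=O(n^{-1/4}).$$
In either case, Lemmas 1, 8 and 9 give coverage at least $1-\alpha-2\eta_n-O(n^{-1/4})$. Under the stated rate condition, (4) gives $\sqrt n\,\mathbb E\widehat A\to0$, which proves the claim about the endpoints. $\square$

**Corollary 7.** By Hoeffding's inequality, a union bound and Lemmas 1, 8 and 9, with probability at least $1-3\eta$,
$$\max_{\pi\in\Pi}|\widehat p_{\rm DR}(\pi)-p^*(\pi)|\le(1+C)\sqrt{\log(2|\Pi|/\eta)/(2n)}+2C\widehat A .$$
Since $0\le\mathrm{KL}(\pi\|\nu)\le\log C$, we have $\widehat p_{\rm DR}(\pi)-\widehat p_{\rm DR}(\widehat\pi)\le\beta\log C$ for all $\pi\in\Pi$. This proves validity, and (4) bounds $\mathbb E\widehat G$.

For the converse, add to the construction of A.4 the policy $\pi^-$ that is uniform on the responses $(j,-)$. Its win rate is always $1/2$. The alternatives in A.5 favor $\pi$, and their mirror images favor $\pi^-$. The mirror images are obtained by negating $\theta$ in Steps 1 and 2, and by swapping the prompt probabilities in Step 3. By symmetry, they obey the same divergence bounds.

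Use the construction for the largest term of (1). Under the null, one of the two policies is selected with probability at least $1/2$. Choose an alternative that is unfavorable to this policy and within total variation $(1-2\alpha)/4$ of the null. Under that alternative, the policy's gap is at least $c'\mathcal R$ with probability $1-o(1)$, for some $c'>0$ depending only on $\alpha$.

By honesty, selecting this policy and reporting $G<c'\mathcal R$ has probability at most $\alpha+o(1)$ under the alternative. Under the null, therefore, $G\ge c'\mathcal R$ with probability at least $(1-2\alpha)/4-o(1)$. Letting $H\to\infty$ as in Lemma 10 completes the proof. $\square$

## B Limitation

The results are theoretical, and we have not optimized the constants or their dependence on $C$ and $\alpha$. We assume that the two logged responses are conditionally independent and that new labels follow the same preference function as the logged ones. The lower bound is a worst case over target policies and models, so particular choices may admit shorter intervals. Like the evaluation theory of [1], it allows general preferences. We have not determined whether imposing the Bradley–Terry model changes the rate.
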